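\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On Anonymity in Correlated Block Models:\\ A Converse Without Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary holds an anonymized network with community structure, together with a correlated public network. When must some users stay anonymous? Cullina, Singhal, Kiyavash and Mittal answered this with a converse for the subsampled Stochastic Block Model. We give a simpler proof of their theorem, including its bounds on the number of anonymous users and on the uncertainty about each of them. We write the two networks as one shared graph plus independent noise. The identities of the isolated vertices of the shared graph are then exactly uniform within a community. The proof needs no likelihood formula, no optimal estimator and no variance computation.
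\end{abstract}

\section{Introduction}

Network data is often released with the names of the users replaced by random labels. An attacker who owns a second, labeled network on the same users can try to restore the names by aligning the two. A privacy guarantee therefore calls for a \emph{converse}, which rules out all attacks at once.

The main theorem of Cullina, Singhal, Kiyavash and Mittal \cite[Theorem 1]{CSKM} is such a converse. Suppose that a user has on average about $\lambda\log n$ edges common to both networks, and that $\lambda<1-\alpha$. Then at least $n^\alpha/2$ users cannot be deanonymized. They are mutually confusable, and $(1-o(1))\alpha\log_2 n$ bits of uncertainty remain about each identity.

\medskip\noindent{\bf Contributions.}
If the two networks are identical, it is obvious that the isolated vertices of a community cannot be told apart. This suggests a question: \emph{can the correlated case be reduced to the identical one?} It can, because an attacker who holds two copies of one graph can produce a correlated pair by adding random edges to each copy.
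\begin{itemize}
\item We prove the whole converse from this observation, using only independence and Markov's inequality.
\item We obtain confusability in an exact form: given suitable side information, all assignments of identities to the anonymous users are equally likely. The error and entropy bounds follow at once.
\item We obtain the extension to a growing number of communities \cite[Theorem 4]{CSKM} by changing one exponent.
\end{itemize}

Section~\ref{sbm} recalls the block model, and Section~\ref{related} compares our argument with earlier ones. Section~\ref{model} sets up the attack. The entire proof is in Section~\ref{anon}. Section~\ref{sub} treats sublinear communities, and Section~\ref{concl} concludes.

\section{The Stochastic Block Model}\label{sbm}

Fix a partition of $[n]=\{1,\dots,n\}$ into $C$ communities of size $n/C$. In a graph drawn from $SBM(n,p,q)$, each pair of vertices is an edge independently, with probability $p$ inside a community and $q$ between communities. All block models below use this same partition. Let $\Gamma$ be the group of permutations of $[n]$ that map each community to itself. Relabeling an SBM graph by a fixed element of $\Gamma$ does not change its law.

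We take $p=a\frac{\log n}{n}$ and $q=b\frac{\log n}{n}$ with constants $a,b\ge0$, and $n$ large enough that $p,q<1$. The number $C$ is constant until Section~\ref{sub}.

\section{Related Work}\label{related}

\subsection{Converses for Deanonymization}

The simplest earlier converse that we know is that of Cullina and Kiyavash for Erd\H{o}s--R\'enyi graphs \cite{CK16,CK17}, which \cite{CSKM} adapts to the block model. It has four steps.
\begin{enumerate}
\item Compute the posterior probability of each permutation.
\item Show that composing the true permutation with an automorphism of the intersection graph cannot lower this probability.
\item Count the isolated vertices of the intersection graph by the second moment method.
\item Deduce that the Maximum a Posteriori (MAP) estimator fails, and hence that every estimator does.
\end{enumerate}
R\'acz and Sridhar \cite{RS} showed that the resulting threshold $\lambda=1$ is sharp for two communities and equal sampling rates.

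Step 2 is only an inequality, since shuffling isolated vertices can create new common edges. It rules out exact recovery, but it compares whole permutations and does not directly give the law of a single identity. Later arguments that need equally likely alternatives do additional work. Ganassali, Massouli\'e and Lelarge \cite{GML}, at constant degree, avoid new common edges through a Poisson approximation. Fraiman and Nisenzon \cite{FN}, for seeded block models, impose further conditions on the isolated vertices, count again, and check invariance case by case.

Our proof drops steps 1, 2 and 4 in favor of a coupling that gives exact symmetry, so new common edges never have to be considered. Isolated vertices remain the obstruction, as in \cite{CK16,CSKM}. We count them by a routine division into blocks, which replaces the variance computation of step 3. We also reveal the matching outside a set of isolated vertices. Gaudio, R\'acz and Sridhar \cite{GRS} and Yang and Chung \cite{YC} use side information of this kind in their posterior calculations.

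\subsection{Shared Randomness}

Building nonnegatively correlated bits from independent shared and private parts is a known simulation device; see Park, Park and Shin \cite{PPS}. Lemma~\ref{split} is its two-variable case, applied to every vertex pair. Correlated random trees have a similar description as independent augmentations of a common tree \cite{GLM}. Conditioning on an auxiliary random subgraph to make a weighted law uniform is also the idea of the Edwards--Sokal coupling \cite{ES}. Our contribution is to derive the converse from this splitting, a use for which we know no earlier source.

\section{System Model}\label{model}

\subsection{Generative Model for Correlated Graphs}

We use the model of \cite{CSKM}, which builds on that of Pedarsani and Grossglauser \cite{PG}. Draw $G\sim SBM(n,p,q)$. For $i=1,2$, form $G_i$ by keeping each edge of $G$ with a fixed probability $s_i$, all choices being independent. Then $G_1\cap G_2\sim SBM(n,ps_1s_2,qs_1s_2)$. Put
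\[
\lambda=\frac{(a+(C-1)b)s_1s_2}{C}.
\]

\subsection{Attack Model}

Let $\pi$ be uniform on $\Gamma$ and independent of the graphs. The adversary knows the communities and sees $G_1$ and $\pi(G_2)$. An \emph{attack} is a map $\hat\pi:[n]\to[n]$ computed from these data, possibly with independent random coins. It \emph{errs} at $v$ if $\hat\pi(v)\ne\pi(v)$. The \emph{identity} of a vertex $u$ of $\pi(G_2)$ is $\pi^{-1}(u)$.

As in \cite{CSKM}, this covers anonymization by a uniform permutation of all of $[n]$. The adversary can simulate that problem by relabeling $\pi(G_2)$ at random.

\section{Conditions for Anonymity}\label{anon}

We need two lemmas. The first supplies isolated vertices, and the second separates what the graphs share from their noise.

\begin{lemma}\label{count}
Let $\alpha\ge0$ and $\lambda<1-\alpha$. With probability $1-o(1)$, at least $n^\alpha$ vertices of the first community are isolated in $G_1\cap G_2$.
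\end{lemma}

\begin{proof}
In $G_1\cap G_2$, a given vertex is isolated with probability at least
\[
\theta=(1-ps_1s_2)^{n/C}(1-qs_1s_2)^{n-n/C}=n^{-\lambda+o(1)}.
\]
Fix $\gamma$ with $\lambda<\gamma<1-\alpha$. For large $n$, the first community has room for $2\lceil n^\alpha\rceil$ disjoint blocks of $t=\lceil n^\gamma\rceil$ vertices.

For the vertices $v$ of one block, the events ``no edge at $v$ leaves the block'' are independent. So one of them occurs, except with probability at most $(1-\theta)^t=o(1)$. The first such $v$ is found without looking at pairs inside the block, so it has a neighbor there with probability at most $tp=o(1)$.

The expected fraction of blocks with no isolated vertex is therefore $o(1)$. By Markov's inequality, this fraction is at most $1/2$ with probability $1-o(1)$.
\end{proof}

\begin{lemma}\label{split}
There are independent SBM graphs $H,N_1,N_2$ such that $(H\cup N_1,\,H\cup N_2)$ has the same law as $(G_1,G_2)$.
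\end{lemma}

\begin{proof}
Consider a vertex pair whose edge probability in $G$ is $r\in\{p,q\}$. It is absent from $G_1$, from $G_2$, and from both with respective probabilities
\[
x=1-rs_1,\qquad y=1-rs_2,\qquad z=1-rs_1-rs_2+rs_1s_2 .
\]
We have $z\le\min(x,y)$, and $0<xy\le z$ because $r<1$. So we may omit the pair from $H$, $N_1$, $N_2$ independently, with respective probabilities
\[
xy/z,\qquad z/y,\qquad z/x .
\]
It is then absent from $H\cup N_1$, from $H\cup N_2$, and from both with probabilities $x$, $y$, $z$. These three numbers determine the joint law of the two edge indicators. Do this independently for every pair.
\end{proof}

The theorem below is \cite[Theorem 1]{CSKM}, with its informal terms made precise.

\begin{theorem}[SBM Converse]\label{main}
Let $\alpha\ge0$ and $\lambda<1-\alpha$. There is side information $W$, which determines $(G_1,\pi(G_2))$, a set $S\subseteq[n]$ and its image $\pi(S)$, such that $|S|\ge n^\alpha$ with probability $1-o(1)$ and the following hold.
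\begin{enumerate}
\item[(a)] \emph{Confusability.} Given $W$, the restriction of $\pi$ to $S$ is a uniformly random bijection from $S$ to $\pi(S)$.
\item[(b)] \emph{Errors.} Every attack errs at $n^\alpha/2$ or more vertices of $S$ with probability $1-o(1)$.
\item[(c)] \emph{Uncertainty.} Let $U$ be a vertex chosen as a function of $W$, lying in $\pi(S)$ whenever $S\ne\emptyset$. The Shannon entropy of its identity satisfies
\[
\operatorname{Ent}\bigl(\pi^{-1}(U)\mid U,G_1,\pi(G_2)\bigr)\ge(1-o(1))\,\alpha\log_2 n .
\]
\end{enumerate}
In particular, if $\lambda<1$, every attack has $\mathbb P[\hat\pi=\pi]=o(1)$.
\end{theorem}

\begin{proof}
We may assume $\alpha>0$, since a slight increase in $\alpha$ preserves the hypothesis and strengthens the conclusions. By Lemma~\ref{split} we may take $G_i=H\cup N_i$, with $H,N_1,N_2,\pi$ independent. Let $S$ be the set of vertices of the first community that are isolated in $H$. Since $H\subseteq G_1\cap G_2$, Lemma~\ref{count} gives $|S|\ge n^\alpha$ with probability $1-o(1)$. Define
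\[
W=\bigl(H,\ N_1,\ \pi(N_2),\ \pi|_{[n]\setminus S}\bigr).
\]
This determines $S$, $\pi(S)$ and $G_1$. No edge of $H$ meets $S$, so $W$ also determines $\pi(H)$, and hence $\pi(G_2)=\pi(H)\cup\pi(N_2)$.

(a) Given any value of $(H,N_1,\pi)$, the graph $\pi(N_2)$ has the law of $N_2$. It is therefore independent of $(H,N_1,\pi)$, so $\pi$ is still uniform on $\Gamma$ given the first three entries of $W$. These entries fix $S$. Given the fourth entry too, $\pi$ is uniform over the extensions of that entry in $\Gamma$. All $|S|!$ extensions lie in $\Gamma$, because $S$ lies in one community.

(b) Given $W$ and the coins of the attack, $\hat\pi$ is fixed. By (a), it is correct at each $v\in S$ with probability at most $1/|S|$. The expected number of correct vertices in $S$ is thus at most $1$. By Markov's inequality, this number exceeds $n^\alpha/2$ with probability at most $2n^{-\alpha}$. Together with the bound on $|S|$, this proves (b).

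(c) By (a), the identity of $U$ is uniform on $S$ given $W$, whenever $S\neq\emptyset$. Since $W$ determines $(U,G_1,\pi(G_2))$, the entropy in question is at least
\[
\operatorname{Ent}\bigl(\pi^{-1}(U)\mid W\bigr)\ge\mathbb P\bigl[|S|\ge n^\alpha\bigr]\,\alpha\log_2 n .
\]

The last assertion follows from (b) with any $\alpha\in(0,1-\lambda)$.
\end{proof}

\noindent{\bf Remarks.}
The set $S$ contains every vertex of its community that is isolated in $G_1\cap G_2$, and any community can serve as the first. So the theorem covers the same hidden vertices as \cite{CSKM}.

The simplification comes from conditioning on $H$ instead of $G_1\cap G_2$. Given the intersection, the remaining edges of the two graphs must avoid each other, and this constraint carries information about $\pi$. The graphs $N_1$ and $N_2$ are free to overlap, so they carry none.

\section{Sublinear Communities}\label{sub}

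The size of a community mattered only when we fitted the blocks into it.

\begin{theorem}\label{growing}
Let $C=n^\beta$ with $0<\beta<1$, and let $\alpha\ge0$. If $bs_1s_2<1-\alpha-\beta$, there are $W$ and $S$ as in Theorem~\ref{main}, with $|S|\ge n^\alpha$ with probability $1-o(1)$, for which (a)--(c) hold.
\end{theorem}

\begin{proof}
Now $\lambda\to bs_1s_2$, so $\theta=n^{-bs_1s_2+o(1)}$ in the proof of Lemma~\ref{count}. Choose $\gamma$ there with $bs_1s_2<\gamma<1-\alpha-\beta$. The blocks use $O(n^{\alpha+\gamma})=o(n^{1-\beta})$ vertices, so they fit in one community. Nothing else changes.
\end{proof}

In \cite{CSKM} it is assumed that $a>b$, which gives $\lambda\ge bs_1s_2$. The hypothesis $\lambda<1-\alpha-\beta$ of \cite[Theorem 4]{CSKM} therefore implies that of Theorem~\ref{growing}.

\section{Conclusion}\label{concl}

Two subsamples of a block model are distributed as two copies of one graph with independent edges added. The added edges say nothing about the labeling, so the isolated vertices of the shared graph stay interchangeable within each community. Every part of the converse of \cite{CSKM} follows from this fact and a count of those vertices. The corollaries in \cite{CSKM} on recovering communities while preserving anonymity use only the statement of the converse, and so follow as before.

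\end{document}
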